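# Sharp Learning-Rate Thresholds for Time-Smoothed Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-smoothed stochastic gradient descent (DTS-SGD) updates a non-convex forecasting model with an average of its last $w$ gradients, discounted by a factor $\alpha$. It was proposed as a method with small dynamic local regret and little sensitivity to the learning rate $\eta$. We ask for which $\eta$ its regret is sublinear on all bounded $\beta$-smooth losses once concept drift has stopped. For equal weights the answer is exactly $\eta\beta<2w\sin^2(\pi/2w)$, so no non-convex loss is worse than a quadratic. For all $\alpha$ and $w$, the threshold is within an absolute constant factor of $1/(1+W\alpha^{2w})$, where $W$ is the total weight of the window. When $W\to\infty$ and $\alpha^w\to0$ we find the sharp constant. It has a phase transition at $W\alpha^{2w}=1$, below which non-convex losses produce cycles while every quadratic is still stable. We also show that the published regret bound for DTS-SGD is false, and we prove a replacement that allows drift and noise.

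## 1 Introduction

Our goal is to determine which learning rates can be used when an online forecaster smooths its gradients over time. A deployed model faces concept drift and is updated as data arrive. Its learning rate has to be chosen before those data are seen, so the range of rates that work matters.

Aydore, Zhu and Foster (2019) introduced the dynamic local regret for this setting, together with the algorithm DTS-SGD. They state a regret bound for the rate $\eta=1/\beta$ at every window length, and their experiments find that the algorithm tolerates a wide range of rates. However, a window both averages gradients and delays them. It also drops each gradient abruptly after $w$ rounds, which ordinary momentum does not do. We show that the weight left at the moment of dropping controls the usable range.

**Related Work:** Local regret is due to Hazan et al. (2017). Hallak et al. (2021) bound a proximal version in terms of the variation of the losses. Small averages of the gradients at the played points are studied as gradient equilibrium by Angelopoulos et al. (2025) and, for momentum methods, by Romano et al. (2026). We know of no earlier determination of the learning rates at which DTS-SGD works.

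Two lines of work give sufficient conditions for related methods. Analyses of delayed gradients require $\eta\beta$ to be at most of order one over the delay (Arjevani et al., 2020; Stich and Karimireddy, 2020), which here means order $1/W$. Exact thresholds for linear delay recursions go back to Levin and May (1976). For untruncated momentum on non-convex losses, the classical condition is $\eta\beta<2$ in our normalization (Zavriev and Kostyuk, 1993). Recent sharp analyses of momentum concern strongly convex losses (Goujaud et al., 2023; Hernanz, 2026).

Our tools come from earlier work. Frequency tests for feedback with bounded slope are classical (Jury and Lee, 1964). Lessard et al. (2016) applied this theory to optimization, and Gannot (2020) obtained exact rates for inexact gradient descent with it. We combine such a test with the smoothness inequality of Wells (1973), which Taylor et al. (2017) use in worst-case analysis. Cycles on roots of unity are an idea of Goujaud et al. (2023). Our measure of drift is that of Besbes et al. (2015).

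**Our Contributions:**

- We find the exact threshold for equal and nearly equal weights, the regime recommended by Aydore et al. Below it we prove a regret bound with drift and noise.
- We find the threshold up to an absolute constant for every $\alpha$ and $w$. It can exceed the range given by delay arguments by a factor of order $W$.
- We find the sharp constant for long windows with a small tail, and locate the point at which quadratics stop being the worst case.

## 2 Setting

The losses $f_1,f_2,\dots:\mathbb R^d\to\mathbb R$ are fixed in advance and are $\beta$-smooth, meaning that their gradients are $\beta$-Lipschitz. Write $g_t=\nabla f_t(x_t)$. The learner observes $\hat g_t=g_t+\xi_t$, where $(\xi_t)$ is a martingale difference sequence with $\mathbb E\|\xi_t\|^2\le\sigma^2$. For $t\le0$ set $g_t=\hat g_t=0$.

### 2.1 Dynamic Local Regret and DTS-SGD

For $\alpha\in(0,1]$ and an integer $w\ge1$, let
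$$W=\sum_{j=0}^{w-1}\alpha^j,\qquad k_j=\frac{\alpha^j}{W},\qquad (k*g)_t=\sum_{j=0}^{w-1}k_jg_{t-j}.$$

**Definition 2.1** (Aydore et al., 2019). The dynamic local regret is $DLR_w(T)=\sum_{t=1}^T\|(k*g)_t\|^2$.

> **Algorithm 1** (DTS-SGD). Choose $x_1$ and $\eta>0$. In round $t$, play $x_t$, observe $\hat g_t$, and set $x_{t+1}=x_t-\eta\,(k*\hat g)_t$.

By Jensen's inequality, $DLR_w(T)\le\sum_{t\le T}\|g_t\|^2$. With exact gradients, $DLR_w(T)=\eta^{-2}\sum_{t\le T}\|x_{t+1}-x_t\|^2$.

### 2.2 Safe Learning Rates

The least one can ask of a method for concept drift is that it settles after the drift ends.

**Definition 2.2.** The rate $\eta$ is *safe* if, with exact gradients, $DLR_w(T)=o(T)$ for every $d$, every $x_1$, and every sequence of bounded, Lipschitz, $\beta$-smooth losses that is constant from some round on.

Rescaling the losses shows that safety depends on $\eta$ and $\beta$ only through $h=\eta\beta$. Increasing $\beta$ enlarges the class of losses, so the safe values of $h$ form an interval. We denote its supremum by $h^*=h^*(\alpha,w)$.

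We compare $h^*$ with the threshold for quadratics. Let $K(z)=\sum_jk_jz^{-j}$. On the loss $\beta x^2/2$, the algorithm is a linear recursion with monic characteristic polynomial
$$\chi_h(z)=z^{w-1}\big(z-1+hK(z)\big).$$
For small $h>0$, one root is $1-h+O(h^2)$ and the others are near $0$. Let $h_{\rm lin}$ be the least $h>0$ for which a root has modulus one. By continuity, all roots lie in the open unit disc when $0<h<h_{\rm lin}$.

To prove that a rate is unsafe we use *orbits*. An orbit of $f$ is a sequence $(y_t)_{t\in\mathbb Z}$ with
$$y_{t+1}=y_t-\eta\sum_jk_j\nabla f(y_{t-j})$$
whose steps have constant nonzero length. A short initial drift puts the algorithm on any orbit. To see this, run the update with $g_t=\nabla f(y_t)$ for $t\ge1$, choosing $x_1$ so that $x_w=y_w$. Then $x_t=y_t$ for all $t\ge w$. This is the run of DTS-SGD on the translates $f_t=f(\cdot-x_t+y_t)$, which equal $f$ from round $w$ on. Its regret is linear in $T$.

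**Motivation via a Toy Example.** Identify $\mathbb R^2$ with $\mathbb C$ and take $f(x)=-\cos|x|$. This loss is bounded by $M=1$, is 1-Lipschitz and is 1-smooth. Let $\alpha=\eta=1$ and $w\ge100$, and put
$$h_w=2w\sin^2\frac{\pi}{2w}\le\frac{\pi^2}{2w}.$$
The interval $(1/h_w-2\pi,\,1/h_w]$ contains a maximum of the sine. Hence it contains a solution $R$ of $\sin R=h_wR$, and $\sin R\ge1-\pi^3/w$. On the circle of radius $R$ we have $\nabla f(x)=h_wx$.

At $z=e^{i\pi/w}$, a geometric sum gives $h_wK(z)=1-z$ and $|K(z)|\ge2/\pi$. Thus $y_t=Rz^t$ is an orbit: the old gradients push the iterate around a level set forever. Its regret satisfies
$$DLR_w(T)\ge\frac4{\pi^2}\Big(1-\frac{\pi^3}{w}\Big)^2(T-w)\ge0.19\,(T-w)\qquad(T\ge w).$$

Theorem 3.4 of Aydore et al. asserts the bound $(8\beta M+\sigma^2)T/W$ for $\eta=1/\beta$ as $\alpha\to1^-$. Here that bound is at most $0.08\,T$. For fixed $T$ the regret is continuous in $\alpha$, so the assertion is false. The last step of its proof takes the limit of $(2-\alpha^w+\alpha^{w-1})/(1-\alpha)$, which diverges.

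## 3 Main Theoretical Results

For $|z|=1$ and real $c$, define
$$P(z)=\operatorname{Re}\Big[\frac{1+\bar z}{2}K(z)\Big],\qquad F_{c,h}(z)=2cP(z)-|K(z)|^2+\frac{|z-1|^2}{h^2}.$$
Our regret bounds do not need bounded or Lipschitz losses. They use only the initial gap and the total drift,
$$\Delta=f_1(x_1)-\inf f_1,\qquad V_T=\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|_\infty.$$
Throughout, $C$ denotes an absolute constant. The first lemma certifies safe rates.

**Lemma 3.1.** Suppose that $F_{c,h}>0$ on the unit circle. Then $h<h_{\rm lin}$. Suppose also that $ch\le2$, and choose $\mu\in(0,1]$ such that $F_{c,h}\ge\mu(1+|z-1|^2/h^2)$ on the circle. Then DTS-SGD with $\eta\beta=h$ satisfies
$$\mathbb E\,DLR_w(T)\le\mathbb E\sum_{t=1}^T\|g_t\|^2\le\frac{Cc^2}{\mu^2}\Big(\frac{\Delta+V_T}{\eta}+\frac{\sigma^2T}{W}\Big).\tag{1}$$
In particular, $h$ is safe.

The second lemma supplies unsafe rates.

**Lemma 3.2.** The values $h_{\rm lin}$ and $4$ are unsafe. A value $h$ is also unsafe if, for some integer $n\ge2$ and $z=e^{2\pi i/n}$,
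$$|z-1|^2+4h|P(z)|\le h^2|K(z)|^2.\tag{2}$$

The third shows that, for equal weights, the certificate reaches the quadratic threshold.

**Lemma 3.3.** Let $\alpha=1$, $w\ge2$, $\psi=\pi/2w$, $\ell=w\sin\psi$ and $c_w=2/\ell^2$. For $0\le\phi\le\pi/2$ and $r=\sin\phi/\sin\psi$,
$$F_{c_w,h_w}(e^{2i\phi})\ge\tfrac18(r-1)^2.$$

The lemmas are proved in Sections A–C.

**Theorem 3.4** (Equal and nearly equal weights).

(a) Let $\alpha=1$ and $w\ge2$. Then $\eta$ is safe if and only if
$$\eta\beta<2w\sin^2\frac\pi{2w}.$$
At every other rate, linear regret occurs on a single unchanging loss in dimension one.

(b) If moreover $\eta\beta\le(1-\delta)h_w$ with $\delta\in(0,1)$, then
$$\mathbb E\,DLR_w(T)\le\frac C{\delta^2}\Big(\frac{\Delta+V_T}\eta+\frac{\sigma^2T}w\Big).$$

(c) There is an absolute constant $q_0<1$ such that, whenever $w\ge3$ and $\alpha^w\ge q_0$,
$$h^*=h_{\rm lin}=h_w\big(1+O(1-\alpha^w)\big).$$

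For general weights the relevant parameter is
$$\kappa=W\alpha^{2w}.$$

**Theorem 3.5** (All weights). For every $\alpha\in(0,1]$ and $w\ge1$,
$$\frac1{64(1+\kappa)}\le h^*\le\min\Big\{4,\frac{40}\kappa\Big\}\le\frac{44}{1+\kappa}.$$

For $\kappa\ge1$ put $\Phi(\kappa)=1/\kappa$. For $0\le\kappa\le1$ let $\Phi(\kappa)$ be the positive solution of
$$\Phi+3\kappa^{2/3}\Phi^{1/3}=4.$$
This function is continuous and decreasing, with $\Phi(0)=4$ and $\Phi(1)=1$.

**Theorem 3.6** (Phase transition). As $W\to\infty$ and $\alpha^w\to0$,
$$h^*=(1+o(1))\,\Phi(\kappa).$$
If $\kappa$ stays bounded away from zero, then also $h_{\rm lin}=(1+o(1))/\kappa$.

The theorems are proved in Sections D–F. Every lower bound on $h^*$ is obtained from Lemma 3.1, so it comes with a bound of the form (1).

For $0<\kappa<1$, the arithmetic–geometric mean inequality gives $1/\kappa+3\kappa^{1/3}>4$, and hence $\Phi(\kappa)<1/\kappa$. In this limit, testing on quadratics therefore gives the right answer exactly when $\kappa\ge1$.

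## 4 Consequences for Forecasting

**Stability Against Window Size:** With equal weights, the rate $1/\beta$ is safe precisely when $w\le4$. Table 1 compares the exact threshold with the bound $2/w$ obtained by treating the window as a delay (Section E). Their ratio tends to $\pi^2/4$.

| $w$ | 2 | 3 | 4 | 5 | 20 | 100 | 200 |
|---|---|---|---|---|---|---|---|
| Exact threshold $h_w$ | 2 | 1.5 | 1.172 | 0.955 | 0.246 | 0.0493 | 0.0247 |
| Delay bound $2/w$ | 1 | 0.667 | 0.5 | 0.4 | 0.1 | 0.02 | 0.01 |

*Table 1: Thresholds for $\eta\beta$ when $\alpha=1$.*

At $\eta=h_w/2\beta$, Theorem 3.4 gives expected regret $O(\beta w(\Delta+V_T)+\sigma^2T/w)$.

**Stability Against Learning Rate:** Gradient descent has threshold $2$, so no choice of $\alpha$ and $w$ more than doubles the safe range. In the limit of Theorem 3.6, the rate $1/\beta$ changes from unsafe to safe as $\kappa$ falls through $1$. This happens at
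$$w=\frac{\log W}{2\log(1/\alpha)}\sim\tfrac12W\log W.$$
The stored window must thus be logarithmically longer than the effective one. These worst-case statements do not contradict the experiments of Aydore et al., which use decaying rates on one data set.

We have determined the safe rates of DTS-SGD exactly for nearly equal weights, and asymptotically for long windows with a small tail. For the remaining parameters, such as a fixed value of $\alpha^w$ in $(0,q_0)$, our answer is tight only up to an absolute constant.

## A Proof of Lemma 3.1

We use the following theorem of Wells (1973); see also Le Gruyer (2009). Values $f(x)$ and vectors $g(x)$ prescribed on a subset of $\mathbb R^d$ are the values and gradients of a 1-smooth function on $\mathbb R^d$ if and only if, for all $x,y$ in the subset,
$$f(y)-f(x)\le\tfrac12\langle g(x)+g(y),y-x\rangle+\tfrac14\big(\|y-x\|^2-\|g(y)-g(x)\|^2\big).\tag{3}$$

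**Linear stability.** Suppose that $\chi_{h'}(z)=0$ with $|z|=1$ and $0<h'\le h$. Then $K(z)=(1-z)/h'$, so $P(z)=0$ and $F_{c,h}(z)\le0$. This contradicts the hypothesis, so $h<h_{\rm lin}$.

**Normalization.** Rescale so that $\beta=1$ and $\eta=h$. Subtract a common constant from the losses so that $\inf f_1=0$. Put $V=V_T$ and $D=\Delta+V$, which we may assume finite. Then $f_t\ge-V$ for $1\le t\le T$, and $\|g_1\|^2\le2\Delta$.

Since $F_{c,h}(1)=2c-1>0$, we have $c>1/2$ and $h<4$. Hence $n=\lceil1/h\rceil$ satisfies $1/h\le n\le4/h$. We also use that a difference $u$ of two 1-smooth functions is 2-smooth, and therefore
$$\|\nabla u\|^2\le4(u-\inf u)\le8\|u\|_\infty.\tag{4}$$

**Auxiliary losses.** Put $x_t=x_1$ for $t\le1$, and define
$$G_t=\frac{(t-1+n)_+}{n}f_1\quad(t\le1),\qquad G_t=\frac1n\sum_{j=0}^{n-1}f_{\max(t-j,1)}\quad(1\le t\le T).$$
For all $t\ge T$, now take $G_t$ to be the quadratic
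$$x\mapsto G_T(x_T)+\langle\nabla G_T(x_T),x-x_T\rangle+\tfrac12\|x-x_T\|^2.$$
It lies above the original $G_T$ and has the same value and gradient at $x_T$. Every $G_t$ is thus 1-smooth and at least $-V$.

Let $p_t=\nabla G_t(x_t)$ and $m=k*p$. For $t\ge T$ redefine $x_{t+1}=x_t-hm_t$, which leaves $g_1,\dots,g_T$ unchanged. For these $t$ we have $p_{t+1}=p_t-h(k*p)_t$. Since $h<h_{\rm lin}$, the sequence $p$ decays geometrically.

For every $t\in\mathbb Z$ we can write $x_{t+1}-x_t=-h(m_t+\zeta_t)$, where $\zeta_t=(k*(\hat g-p))_t$ for $t<T$ and $\zeta_t=0$ otherwise. Define
$$e_t=p_{t+1}-\nabla G_t(x_{t+1}),\qquad\nu_t=G_{t+1}(x_{t+1})-G_t(x_{t+1}).$$
Both vanish unless $1-n\le t<T$. For $1-n\le t\le0$ they equal $g_1/n$ and $\Delta/n$. For $1\le t<T$ they are the gradient and value at $x_{t+1}$ of $(f_{t+1}-f_{\max(t+1-n,1)})/n$.

Each increment $f_{s+1}-f_s$ lies in at most $n$ of these differences. Likewise, the original $G_t$ satisfy $\sum_{t=1}^T\|f_t-G_t\|_\infty\le nV$. Using (4), we get
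$$\sum_t\nu_t\le D,\qquad\sum_t\|e_t\|^2\le\frac{8D}n,\qquad\sum_{t\le T}\|g_t-p_t\|^2\le8nD.\tag{5}$$
From now on, norms and inner products of sequences are those of $\ell^2(\mathbb Z)$. Orthogonality of the noise gives $\mathbb E\|(k*\xi)_t\|^2\le\sigma^2\sum_jk_j^2\le\sigma^2/W$. So $Y^2=\|\zeta\|^2+\|e\|^2/h^2$ satisfies
$$\mathbb EY^2\le72D/h+2\sigma^2T/W.\tag{6}$$

**Summation.** Let $a_t=(p_t+p_{t+1})/2$ and $b_t=(p_{t+1}-p_t)/h$. Apply (3) to $G_t$ at $x_t$ and $x_{t+1}$, and multiply by $2c/h$. The last bracket in (3) is nonnegative, and $c/2h\le1/h^2$. Hence
$$\frac{2c}h\big[G_t(x_{t+1})-G_t(x_t)\big]\le-2c\Big\langle a_t-\frac{e_t}2,\,m_t+\zeta_t\Big\rangle+\|m_t+\zeta_t\|^2-\Big\|b_t-\frac{e_t}h\Big\|^2.$$
For $N\ge T$, the square brackets with $t<N$ sum to $G_N(x_N)-\sum_t\nu_t\ge-2D$. The right side is absolutely summable.

Put $X^2=\|p\|^2+\|b\|^2$. Sum over $t$ and use $\|a\|,\|m\|\le\|p\|$ together with $ch\le2$. This gives
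$$2c\langle a,m\rangle-\|m\|^2+\|b\|^2\le\frac{4cD}h+(2c+6)XY+3Y^2.$$
By Parseval's identity, the left side is the mean of $F_{c,h}(z)\,\|\sum_tp_tz^{-t}\|^2$ over the unit circle. It is therefore at least $\mu X^2$. Young's inequality now gives
$$X^2\le Cc^2\mu^{-2}(D/h+Y^2).$$
Finally, $\sum_{t\le T}\|g_t\|^2\le2X^2+64D/h$ by (5). Taking expectations and using (6) proves (1). ∎

## B Proof of Lemma 3.2

Take $\beta=1$ and $\eta=h$. By Section 2.2, it suffices to exhibit an orbit of a bounded, Lipschitz, 1-smooth function.

For $h=h_{\rm lin}$, let $z$ be a root of $\chi_h$ of modulus one. We have $z\ne1$ because $K(1)=1$. Let $f_\circ$ be the radial function whose radial derivative at radius $r$ is $\min\{r,(2-r)_+\}$. It is bounded and 1-smooth, and $\nabla f_\circ(x)=x$ for $|x|\le1$. So $y_t=z^t$ is an orbit.

For $h=4$, let $f'$ be the 4-periodic function equal to $1-|x|$ on $[-2,2]$. Its mean is zero, so $f$ is bounded. The sequence $y_t=-4t$ is an orbit.

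For the last claim we need an identity. If $z=e^{2i\phi}\ne1$ and $K(z)\ne0$, put $Z=(1-z)/K(z)$. Since $(1+\bar z)(1-z)=-2i\sin2\phi$,
$$P(z)=-\frac{\sin2\phi\;\operatorname{Im}Z}{|Z|^2}.\tag{7}$$
Assume (2), which forces $K(z)\ne0$. Put $\phi=\pi/n$ and $\lambda=Z/h$. By (7), condition (2) says that
$$2|\operatorname{Im}\lambda|\cot\phi\le1-|\lambda|^2.$$
Prescribe the value $0$ and the gradient $\lambda z^t$ at each point $z^t$. Prescribe the value $0$ and the gradient $0$ at every $x$ with $|x|\ge4$. For the pair $z^t,z^{t+j}$ with $1\le j<n$, condition (3) reads
$$\operatorname{Im}\lambda\,\sin2j\phi+(1-|\lambda|^2)\sin^2j\phi\ge0.$$
This holds because $|\cot j\phi|\le\cot\phi$. For a vertex and an outer point at distance $s\ge3$, it follows from $|\lambda|\le1$ and $2s\le s^2-1$. For two outer points it is immediate.

Wells's theorem gives a compactly supported 1-smooth function with these gradients. Since $h\lambda K(z)=1-z$, the sequence $y_t=z^t$ is an orbit. ∎

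## C Proof of Lemma 3.3

By continuity we may take $\phi>0$. Put $\theta=w\phi$, and note that $\sqrt2\le\ell\le\pi/2$. Summing the geometric series gives
$$K=e^{-i(w-1)\phi}\frac{\sin\theta}{\ell r},\qquad P=\frac{\cos\phi\,\sin\theta\cos\theta}{\ell r},\qquad\frac{|z-1|}{h_w}=\frac r\ell.\tag{8}$$
Let $x=\theta-\pi/2$, $a=x\cos\phi/\ell$ and $b=\sin2x/(2x)$, with $b=1$ at $x=0$. Then $F=F_{c_w,h_w}$ satisfies
$$\ell^2r^2F=r^4-\sin^2\theta+\frac{4r\cos\phi}\ell\sin\theta\cos\theta=r^4-\sin^2\theta-4rab.$$
Concavity of the sine gives $\sin\psi\le\sin\phi+(\psi-\phi)\cos\phi$, that is, $a\le r-1$.

If $r\ge1$, then $a\ge0$ and $b\le1$. So $\sin^2\theta+4rab\le1+4r(r-1)=(2r-1)^2$.

If $1/2\le r\le1$, then $|x|\le\pi/2$, and $b\ge\cos^2x=\sin^2\theta$. So $\sin^2\theta+4rab\le(2r-1)^2\sin^2\theta$.

In both cases
$$\ell^2r^2F\ge r^4-(2r-1)^2=(r-1)^2(r^2+2r-1)\ge r^2(r-1)^2,$$
and the claim follows from $\ell^2<8$.

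If $r\le1/2$, concavity gives $\phi/\psi\le r$. Thus $\theta\le\pi r/2\le\pi/4$ and $\phi\le\pi/8$, and $\tan\theta\le4\theta/\pi\le2r$. Consequently
$$\frac{4r\cos\phi}\ell\sin\theta\cos\theta\ge\frac4\pi\cos\frac\pi8\,\sin^2\theta\ge\frac76\sin^2\theta.$$
Since $\ell r\le\theta$, we obtain $F\ge\frac16(\sin\theta/\theta)^2\ge\frac4{3\pi^2}>\frac18$. ∎

## D Proof of Theorem 3.4

Since $F_{c,h}(\bar z)=F_{c,h}(z)$, here and below it suffices to consider $z=e^{2i\phi}$ with $0\le\phi\le\pi/2$.

**Parts (a) and (b).** Let $h\le(1-\delta)h_w$ and $v=|z-1|/h$. By (8), $v\ge r/2$. Lemma 3.3 gives
$$F_{c_w,h}\ge\frac{(r-1)^2}8+\delta v^2\ge\frac\delta8\big((r-1)^2+r^2\big)+\frac\delta2v^2\ge\frac\delta{16}(1+v^2).$$
Also $c_w\le1$ and $c_wh\le4/w\le2$. Lemma 3.1 proves (b) and shows that every $h<h_w$ is safe.

At $\phi=\psi$, formula (8) gives $(1-z)/K=h_w$. Thus $h_{\rm lin}=h_w$, and this value is unsafe by Lemma 3.2.

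For an unchanging loss, run the algorithm on $x^2/2$ in dimension one with $\eta=h_w$ and $x_1\ne0$. Then
$$\sum_{t\ge1}x_tz^{-t}=\frac{x_1z^{w-1}}{\chi_{h_w}(z)}.$$
By continuity, all roots of $\chi_{h_w}$ lie in the closed unit disc. Those on the circle are simple, because
$$\operatorname{Im}\big[e^{i(w-1)\phi}(z-1+h_wK)\big]=2\sin\phi\cos w\phi$$
has only simple zeros in $(0,\pi)$. So $x_t/x_1$ is a nonzero combination of powers of unimodular roots different from $1$, plus a decaying term. It is bounded, and its increments have positive mean square.

For small $x_1$ the run stays in $[-1,1]$, so it is also the run on the bounded loss $f_\circ$ of Section B. This loss is $\beta$-smooth for every $\beta\ge1$, which covers all $h\ge h_w$.

**Part (c).** Let $\varepsilon=1-\alpha^w$. All implied constants below are absolute. Since $k_j\ge\alpha^w/w$, we have $\sum_j|k_j-1/w|\le2\varepsilon$.

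Regard $K$, $P$, $|K|^2$ and $r$ as functions of $\theta=w\phi\in[0,w\pi/2]$. The first three have bounded derivatives up to order three. They and these derivatives differ by $O(\varepsilon)$ from their values at $\alpha=1$. The function $r^2$ has bounded derivatives up to order three on $[0,\pi]$. Write $F_{c,h}$ as
$$H=2cP-|K|^2+\tau r^2,\qquad\tau=4\sin^2\psi/h^2.$$
Let $\bar H$ be this function for $\alpha=1$, $c=c_w$ and $\tau=1/\ell^2$. By (8) and Lemma 3.3, $\bar H(\pi/2)=\bar H'(\pi/2)=0$.

At $\alpha=1$ we have $P(\pi/2)=0$ and $-P'(\pi/2)=r'(\pi/2)=\cos\psi/\ell\ge1/2$. So for small $\varepsilon$, the function $P$ has a zero $\theta_1=\pi/2+O(\varepsilon)$ with $P'(\theta_1)\le-1/4$. Choose $\tau$ so that $H(\theta_1)=0$, and then $c$ so that $H'(\theta_1)=0$. These linear equations give
$$\tau=1/\ell^2+O(\varepsilon),\qquad c=c_w+O(\varepsilon).$$

Lemma 3.3 implies $\bar H''(\pi/2)\ge1/16$. Hence there is a fixed closed interval $J\subset(0,\pi)$, centered at $\pi/2$, on which $\bar H''\ge1/32$ and $r'\ge1/4$. For small $\varepsilon$, the function $H$ is convex on $J$ and $\theta_1\in J$. So $H\ge0$ on $J$.

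Outside $J$, monotonicity of $r$ keeps $|r-1|$ bounded away from zero. There $\bar H$ is at least a positive constant times $1+r^2$, while $|H-\bar H|=O(\varepsilon)(1+r^2)$. So $H>0$ outside $J$ for small $\varepsilon$.

Put $h_1=2\sin\psi/\sqrt\tau=h_w(1+O(\varepsilon))$. We have shown that $F_{c,h}>0$ for all $h<h_1$. Moreover, $ch_1=(4/w)(1+O(\varepsilon))\le2$ for small $\varepsilon$, because $w\ge3$. Thus $h^*\ge h_1$.

At $\theta_1$, the number $Z=(1-z)/K$ is real by (7), and it has modulus $h_1$ because $H=P=0$. It is positive because it equals $h_w(1+O(\varepsilon))$. Hence $h_{\rm lin}\le h_1\le h^*\le h_{\rm lin}$. ∎

## E Proof of Theorem 3.5

Put $q=\alpha^w$ and $\gamma=1-\alpha=(1-q)/W$. For $z=e^{2i\phi}$ let
$$\theta=w\phi,\qquad y=(1+\alpha)\sin\phi,\qquad u=y\sqrt W,\qquad N=W^2(\gamma^2\cos^2\phi+y^2).$$
We have $K=(1-qe^{-2i\theta})/\big(W(1-\alpha\bar z)\big)$ and $1-\alpha\bar z=e^{-i\phi}(\gamma\cos\phi+iy)$. Therefore
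$$\begin{aligned}
NP&=(1-q)(1-q\cos2\theta)\cos^2\phi+\sqrt\kappa\,u\cos\phi\sin2\theta,\\
N|K|^2&=|1-qe^{-2i\theta}|^2,\\
N|z-1|^2&=\frac{4u^2}{(1+\alpha)^2}\big(u^2+W\gamma^2\cos^2\phi\big)\ge u^4.
\end{aligned}\tag{9}$$

**Lower bound.** Since $\sin^2\phi\le u^2/W$, these identities give, for $c>0$,
$$NF_{c,h}\ge2c\Big[(1-q)^2-\frac{u^2}W-\sqrt\kappa\,u\Big]-(1+q)^2+\frac{u^4}{h^2}.$$
Split the last term in the proportions $s$ and $1-s$, where $0<s<1$. Minimize the first part together with the quadratic term, and the second together with the linear term. It follows that $F_{c,h}>0$ whenever
$$2c(1-q)^2>(1+q)^2+\frac{c^2h^2}{sW^2}+\frac{3(c/2)^{4/3}(h\kappa)^{2/3}}{(1-s)^{1/3}}.\tag{10}$$

If $q\le1/2$, take $c=8$, $s=1/2$ and $h=1/(64(1+\kappa))$. The left side of (10) is at least $4$, and the right side is at most $\frac94+\frac1{32}+\frac32<4$. Since $ch\le2$, Lemma 3.1 applies.

If $q>1/2$, take $c=1$ and put $a=(1+z)/2$. Then
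$$F_{1,h}=|a|^2-|K-a|^2+|z-1|^2/h^2.$$
The weights are nonincreasing, so
$$|K-a|\le\Big(\frac12+\sum_jjk_j\Big)|z-1|\le\frac w2|z-1|.$$
Thus every $h<2/w$ is safe. Since $W\ge wq$, we have $\kappa\ge w/8$, and so $h^*\ge1/(4\kappa)$.

**Upper bound.** Let
$$\Omega=\frac{2\gamma}{(1+\alpha)q}+\frac{2\pi}w,$$
and suppose first that $\Omega<\pi$. Choose $2\phi_1\in[\Omega-2\pi/w,\Omega]$ with $2w\phi_1\equiv3\pi/2\pmod{2\pi}$. Then $\tan\phi_1\ge\gamma/((1+\alpha)q)$, so $P\le0$ at $\phi_1$ by (9). At $\phi_1-\pi/4w>0$ we have $\sin2\theta=0$, so $P\ge0$.

Between these points there is a zero of $P$, and it satisfies $\cos2\theta\le0$. At this zero,
$$Z=\frac{1-z}{K}=\frac{2W\sin\phi\,(y-i\gamma\cos\phi)}{1-qe^{-2i\theta}}$$
is real by (7). Its numerator and denominator have positive real parts, so $Z>0$. The denominator has modulus at least one. Therefore
$$h_{\rm lin}\le Z\le W(\Omega^2+\gamma^2)\le\frac1\kappa\bigg[\Big(\frac{2(1-q)}{1+\alpha}+2\pi q\Big)^2+q^2(1-q)^2\bigg]<\frac{40}\kappa,\tag{11}$$
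where we used $W\le w$.

If $\Omega\ge\pi$, the last two inequalities in (11) still hold, and $h^*\le4\le W\Omega^2$. Lemma 3.2 completes the proof. ∎

## F Proof of Theorem 3.6

Passing to subsequences, we may assume that $\kappa\to\kappa_0\in[0,\infty]$. Note that $\alpha\to1$, because $\gamma\le1/W$. We use (10) with $s=1/W$.

**The case $\kappa_0\ge1$ and the quadratic threshold.** Suppose first only that $\kappa_0>0$. Then $\Omega\le2\pi/\sqrt{W\kappa}\to0$, so (11) gives $\kappa h_{\rm lin}\le1+o(1)$.

Take $c=2$ and $h=(1-\delta)/\kappa$ with $\delta\in(0,1)$ fixed. In the limit, (10) becomes $4>1+3(1-\delta)^{2/3}$, which is true. By Lemma 3.1, $\kappa h_{\rm lin}\to1$. If $\kappa_0\ge1$, then also $ch\le2$ eventually, and so $\kappa h^*\to1$.

**Safe rates when $\kappa_0<1$.** Fix $h<\Phi(\kappa_0)$ and take $c=2/h$. In the limit, (10) becomes $4>h+3\kappa_0^{2/3}h^{1/3}$, which is true. Hence $\liminf h^*\ge\Phi(\kappa_0)$. Since $h^*\le4$, this settles the case $\kappa_0=0$.

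**Unsafe rates when $0<\kappa_0<1$.** Write $\Phi=\Phi(\kappa_0)\in(1,4)$ and $u_0=(\Phi\sqrt{\kappa_0})^{1/3}$. The equation for $\Phi$ gives $\sqrt{\kappa_0}\,u_0=(4-\Phi)/3<1$ and
$$u_0^4+4\Phi(1-\sqrt{\kappa_0}\,u_0)=\Phi^2.$$
So every $h>\Phi$ satisfies
$$u_0^4+4h(1-\sqrt{\kappa_0}\,u_0)<h^2.\tag{12}$$

Let $n_0=2\pi\sqrt W/u_0$. We claim that there are integers $n\sim n_0$ with $\sin(2\pi w/n)\to-1$. We have
$$w=\frac{\log(1/q)}{\log(1/\alpha)}\sim\tfrac12W\log W,$$
so $w/n_0^2\to\infty$ and $w/n_0^3\to0$.

We use van der Corput's estimate (Graham and Kolesnik, 1991, Theorem 2.2). If a real $C^2$ function $\varphi$ satisfies $0<\Lambda\le|\varphi''|\le8\Lambda$ on an interval of length $L\ge1$, then the sum of $e^{2\pi i\varphi(n)}$ over the integers in that interval is $O(L\Lambda^{1/2}+\Lambda^{-1/2})$.

Fix $\delta\in(0,1)$ and an integer $m\ge1$. Apply the estimate to $\varphi(x)=mw/x$ on $[n_0,(1+\delta)n_0]$, with $\Lambda=mw/(4n_0^3)$. Here $\Lambda\to0$ and $L^2\Lambda\to\infty$, so the sum is $o(L)$. By Weyl's criterion, the values $w/n$ on this interval become equidistributed modulo one. In particular, some approach $3/4$. Letting $\delta\to0$ slowly proves the claim.

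For these $n$ take $z=e^{2\pi i/n}$. Then $u\to u_0$, and (9) gives
$$N|z-1|^2\to u_0^4,\qquad NP\to1-\sqrt{\kappa_0}\,u_0>0,\qquad N|K|^2\to1.$$
By (12), condition (2) eventually holds for each fixed $h>\Phi$. Lemma 3.2 gives $\limsup h^*\le\Phi$. ∎
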